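\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\re}{Re}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Long memory and the quadratic barrier in sparse regression with additive and multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ observations $y_i=f(t_i)\eps_i+\sigma z_i$, where the design is standard Gaussian in $\RR^p$, both noises are stationary Gaussian, and $f$ is a linear function of $k$ unknown coordinates with norm $\tau\le1$. Under independent noise, problems of this kind are believed to require order $k^2$ observations in polynomial time, although order $k$ suffice statistically. We show that memory in the multiplicative noise lowers this barrier. Let $\Gamma_N$ be the sum of its squared autocorrelations. Up to logarithmic factors, for every known covariance a polynomial-time estimator recovers the shape of $f^2$ when $\tau^4N\Gamma_N\gg k^2$. If $k^2\le N\wedge p$ and the additive noise has spectral density bounded below, polynomial tests of polylogarithmic degree fail below this threshold. For correlations of order $j^{-\alpha}$ the threshold changes at $\alpha=1/2$. When $\alpha<1/2$ and $\tau^4\Gamma_N$ is polynomially large, a multiscale reweighting of the data beats it by a power of $N$. In that range the computational gap closes for a suitable $N$-dependent Gaussian noise, whereas a low-degree gap remains for fractionally integrated noise. All lower bounds concern polynomial tests.

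\medskip
{\bf AMS (2020) Subject Classification: 62J02, 62M10, 62C20, 68Q17}
\end{abstract}

\section{Introduction}

Suppose that one observes $(t_1,y_1),\dots,(t_N,y_N)$, where
\begin{equation}\label{model}
y_i=f(t_i)\eps_i+\sigma z_i,\qquad i=1,\dots,N,
\end{equation}
the design points are i.i.d., and $(\eps_i)$ and $(z_i)$ are centered stationary sequences. We take $t_i\sim N(0,I_p)$ and $f(t)=\tau\langle v,t\rangle$, where $v$ is an unknown unit vector with at most $k$ nonzero entries. The problem is to recover $v$ up to sign, or equivalently the shape of $h=f^2$.

Model \eqref{model} was studied with a multivariate design by Chesneau, El Kolei, Kou and Navarro (2020). Benhaddou (2020) introduced long memory into both noises, for a univariate design. If the correlations $\gamma(j)$ of $\eps$ are of order $j^{-\alpha}$, his variance bound for the empirical coefficients of $h$ deteriorates when $\alpha<1/2$, because
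\begin{equation}\label{Gamma}
\Gamma_N=\sum_{|j|<N}\gamma(j)^2
\end{equation}
then grows like a power of $N$. The literature on regression with long memory mostly measures losses of this kind; see Hall and Hart (1990), Yang (2001) and Kulik and Wichelhaus (2011).

In high dimension there is a second obstacle, which is computational. If the $\eps_i$ are independent signs, \eqref{model} is the symmetric mixture of sparse regressions, a close relative of sparse phase retrieval. Up to logarithms, $v$ is then estimable when $\tau^4N\gg k$, while polynomial-time methods need $\tau^4N\gg k^2$; see Cai, Li and Ma (2016) for phase retrieval. Evidence for this quadratic barrier comes from statistical query bounds (Fan, Liu, Wang and Yang 2018), reductions (Brennan and Bresler 2020; Lou, Bresler and Pananjady 2025) and low-degree polynomials (Arpino and Venkataramanan 2023). The last paper also shows that the barrier disappears for unbalanced mixtures. All of these works concern independent observations.

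The aim of this paper is to determine what memory does to the barrier. For Gaussian noise with any covariance, the effective sample size for computation is $N\Gamma_N$: the threshold becomes $\tau^4N\Gamma_N\approx k^2$, with a matching low-degree bound when $k^2\le N\wedge p$. The quantity that measures the harm of long memory in low dimension therefore measures a gain here.

Once $\tau^4\Gamma_N\gg1$, a second effect appears. The magnitudes $|y_i|$ then carry information about the relative signs of distant $\eps_i$. When $\tau^4\Gamma_N$ is a positive power of $N$, we use this to beat the threshold by a power of $N$, for every Gaussian noise with $\gamma(j)\asymp j^{-\alpha}$ and $\alpha<1/2$. For the signs of such a noise, low-degree tests have no corresponding gain.

The table describes $N=k^\nu$ with $\tau^2=\ln^{-3}N$ and $p\ge k^2$ polynomial in $k$. Corollary \ref{cor} gives the precise statement. Exhaustive search succeeds for all $\nu>1$ in every row.

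\begin{center}
\begin{tabular}{llll}
\hline
Memory & Multiplicative noise & Low-degree tests fail & Polynomial time succeeds\\
\hline
$\alpha\ge1/2$ & Gaussian or binary & $\nu<2$ & $\nu>2$\\
$\alpha<1/2$ & binary & $\nu<1/(1-\alpha)$ & $\nu>1/(1-\alpha)$\\
$\alpha<1/2$ & every Gaussian & & $\nu>\nu_0$, with $\nu_0<1/(1-\alpha)$\\
$\alpha<1/2$ & fractionally integrated & $\nu<2/(2-\alpha)$ & $\nu>\nu_0$\\
$\alpha<1/2$ & a special Gaussian & & $\nu>1$\\
\hline
\end{tabular}
\end{center}

We do not determine the exact exponent for fractionally integrated noise, and we do not prove hardness for all polynomial-time algorithms.

\section{Estimation Algorithm}

We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms of a vector, and $x\circ x'$ for the entrywise product. The spectral and Frobenius norms of a matrix are $\|B\|$ and $\|B\|_F$, and $\|X\|_r=(\EE|X|^r)^{1/r}$. Let $\mathbf t$ be the $N\times p$ design matrix, $Y=\diag(y)$ and $\Lambda=\ln(Np)$. Limits are taken as $N\to\infty$, and ``with high probability'' means with probability tending to one. The quantities $k,p,\tau$ and the law of $\eps$ may depend on $N$. The constants $c,C>0$ do not.

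\medskip\noindent
{\bf Assumption A.1.} The $t_i$ are i.i.d.\ $N(0,I_p)$, and $\mathbf t,\eps,z$ are independent. The level $\sigma>0$ is fixed, and $f(t)=\tau\langle v,t\rangle$ with $0<\tau\le1$ and $v$ a $k$-sparse unit vector.

\smallskip\noindent
{\bf Assumption A.2.} The sequence $z$ is centered stationary Gaussian with unit variance. Its spectral density, normalized to equal one for white noise, satisfies $c_0\le\phi(\lambda)\le1/(c_0|\lambda|)$ on $[-\pi,\pi]$, for a fixed $c_0\in(0,1)$.

\smallskip\noindent
{\bf Assumption A.3.} The sequence $G$ is centered stationary Gaussian with unit variance and covariance matrix $\Sigma=(\gamma(i-j))_{i,j\le N}$. The multiplicative noise is either \emph{Gaussian}, $\eps_i=G_i$, or \emph{binary}, $\eps_i=\sign G_i$. In the binary case, $\Sigma\succeq c_0I$.

\medskip
These assumptions are in force throughout. Assumption A.2 allows white noise and fractionally integrated noise with arbitrarily strong long memory.

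A unit vector $\hat v$ is a \emph{consistent} estimator if $\sup_v\EE(1-\langle\hat v,v\rangle^2)\to0$. For $\hat h(t)=\tau^2\langle\hat v,t\rangle^2$, the squared distance from $h$ in $L^2$ of the design is $4\tau^4(1-\langle\hat v,v\rangle^2)$.

All our polynomial-time estimators have one form. Choose a symmetric $N\times N$ matrix $M$ that depends on the data only through $y$, and put
\begin{equation}\label{T}
T=\mathbf t^TM\mathbf t-(\tr M)I_p .
\end{equation}
Select the column of $T$ with the largest diagonal entry. Keep its $k$ entries of largest absolute value, set the others to zero, and normalize. Call the result $\hat v_M$. Given $M$, this takes $O(N^2p+p\ln p)$ arithmetic operations.

\begin{remark}
For $M=Y^2$ this is a familiar initialization in sparse phase retrieval, descended from the diagonal thresholding of Johnstone and Lu (2009); see Wu and Rebeschini (2021) for the use of a single column. Our improvements come from the choice of $M$.
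\end{remark}

\section{Computational thresholds: the case of arbitrary covariance}

In this section $\eps$ is Gaussian. Draw $v$ uniformly from the vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Let $\PP$ be the resulting law of $(y,\mathbf t)$, and let $\QQ$ be the product of the laws of $y$ and of $\mathbf t$. This null hypothesis is the one used for single-index models by Damian, Pillaud-Vivien, Lee and Bruna (2024). Define
\[
\Adv_D=\sup_\pi\frac{|\EE_\PP\pi-\EE_\QQ\pi|}{\sqrt{\Var_\QQ\pi}},
\]
where $\pi$ ranges over nonconstant polynomials in $(y,\mathbf t)$ of degree at most $D$. Put $\theta=\tau^2/(c_0\sigma^2)$.

\begin{theorem}\label{th:low}
Let $\eps$ be Gaussian, $p\ge k^2$ and $D\theta\sqrt{\Gamma_N}\le1/2$. Then
\[
\Adv_D\le2\left\{\exp\left(D^3\theta\sqrt{N\Gamma_N}/k\right)-1\right\}.
\]
In particular, if $k^2\le N\wedge p$, then $D^3\tau^2\sqrt{N\Gamma_N}/k\to0$ implies $\Adv_D\to0$.
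\end{theorem}

For the upper bound, put $u=\mathbf tv\sim N(0,I_N)$ and $\Delta=u^TMu-\tr M$. The law of $(u,y)$ does not depend on $v$.

\begin{lemma}\label{lem:M}
Suppose that $\Delta>0$ with high probability and that
\[
k\Lambda\left(\frac{\|M\|_F}{\Delta}+\frac{|Mu|^2}{\Delta^2}\right)\to0\quad\text{in probability}.
\]
Then $\hat v_M$ is consistent. If $M\succeq0$ and $\tr M=1$, it suffices that $u^TMu/(k\Lambda)\to\infty$ in probability. Both statements also hold for binary noise.
\end{lemma}

\begin{theorem}\label{th:up}
Let $\eps$ be Gaussian.

(i) If $\tau^2\sqrt{N\Gamma_N}\ge k\Lambda^5$, then $\hat v_M$ with $M=Y\Sigma Y$ is consistent.

(ii) If $\tau^4N\ge k\Lambda^5$ and $M=Y^2$, then the maximizer of $x^TTx$ over $k$-sparse unit vectors $x$, found by exhaustive search, is consistent.
\end{theorem}

\begin{remark}
For $k^2\le N\wedge p$, $p$ polynomial in $N$ and polylogarithmic $D$, Theorems \ref{th:low} and \ref{th:up}(i) match up to logarithmic factors, for every covariance. The memory of the additive noise does not enter. The estimator in (i) uses only $k$ and $\Sigma$.
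\end{remark}

\begin{remark}
The relation $\Adv_D\to0$ with $D\gg\ln(Np)$ is standard evidence that no polynomial-time test exists (Hopkins 2018; Kunisky, Wein and Bandeira 2019). It is not a proof, and general forms of the low-degree conjecture have counterexamples (Buhai, Hsieh, Jain and Kothari 2025).

Testing bears on estimation as follows. Let $\hat v$ be consistent, let $\tau^2\sqrt{N\Gamma_N}\ge\Lambda^5$, and compute $T$ with $M=Y\Sigma Y$ from $N$ further observations. The statistic $\hat v^TT\hat v/\|M\|_F$ has mean zero and variance two under the null. Under the alternative it tends to infinity in probability, by \eqref{decomp} and \eqref{orders} below.
\end{remark}

\section{Computational thresholds: the long-memory case}

\noindent
{\bf Assumption A.4.} For fixed $\alpha,c_1,c_2>0$,
\[
c_1(1+j)^{-\alpha}\le\gamma(j)\le c_2(1+j)^{-\alpha},\qquad0\le j<N .
\]

Under A.4, $\Gamma_N$ is of order $1$, $\ln N$ or $N^{1-2\alpha}$ according as $\alpha>1/2$, $\alpha=1/2$ or $\alpha<1/2$. The standard example is \emph{fractionally integrated} Gaussian noise, with spectral density proportional to $(1-\cos\lambda)^{(\alpha-1)/2}$, $0<\alpha<1$. We begin with bounds that place no restriction on $\tau^4\Gamma_N$.

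\begin{theorem}\label{th:low2}
Let A.4 hold and $p\ge k^2$.

(i) For binary noise, $D^4\tau^2\sqrt{N\Gamma_N}/k\to0$ implies $\Adv_D\to0$. Moreover, Theorem \ref{th:up} remains valid.

(ii) For fractionally integrated Gaussian noise, $D^4\tau^2N^{1-\alpha/2}/k\to0$ implies $\Adv_D\to0$.
\end{theorem}

Thus, for binary noise with $\alpha<1/2$, the threshold is $k\approx\tau^2N^{1-\alpha}$ for all $\tau\le1$. We now beat it for Gaussian noise. Fix $\delta\in(0,1)$ and let
\[
n=\lceil N^{\delta/2}\rceil,\qquad\ell=2\lfloor N/(4n)\rfloor,\qquad J=\lfloor n^{\alpha/4}\rfloor .
\]
For the blocks $I_b=\{(b-1)\ell+1,\dots,b\ell\}$, $b\le2n$, define
\[
X_b=\ell^{\alpha/2-1}\sum_{i\in I_b}\eps_i,\qquad Q_b=\ell^{\alpha-1}\sum_{i\in I_b}(\eps_i^2-1).
\]
For a small $\eta>0$ and $b\le n$, put
\begin{equation}\label{A}
A_b=\exp\Big(\frac\eta2\sum_{j=1}^Jj^{\alpha-1}Q_{b+j}\Big).
\end{equation}
These weights favor the blocks near which the noise has excess energy at many scales.

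\begin{lemma}\label{lem:A}
Let $\eps$ be Gaussian and let A.4 hold with $\alpha<1/2$. There are $\eta\in(0,1)$ and $\kappa\in(0,1/4]$, depending only on $\alpha,c_1,c_2$, such that $\|A_b\|_8\le CJ^\kappa$ and, with high probability,
\[
\Big|\sum_{b=1}^nA_bX_b\Big|\ge n^{1-\alpha/2}J^{2\kappa}.
\]
\end{lemma}

With this $\eta$, define $\hat A_b$ by replacing $Q_b$ in \eqref{A} with
\[
\hat Q_b=\tau^{-2}\ell^{\alpha-1}\sum_{i\in I_b,\ i\text{ even}}(y_i-y_{i-1})^2 .
\]
Put $a_i=\hat A_by_i$ for $i\in I_b$, $b\le n$, and $a_i=0$ otherwise.

\begin{theorem}\label{th:beat}
Let $\eps$ be Gaussian and let A.4 hold with $\alpha<1/2$. There is $c_*>0$, depending only on $\alpha,c_1,c_2$, such that $\hat v_M$ with $M=aa^T/|a|^2$ is consistent whenever
\[
\tau^4N^{1-2\alpha}\ge N^\delta\qquad\text{and}\qquad k\Lambda\le\tau^2N^{1-\alpha+c_*\delta}.
\]
\end{theorem}

For some noises in the same class, the gain is as large as possible.

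\begin{theorem}\label{th:close}
Let $0<\alpha<1/2$ and let $z$ be white. Suppose that
\[
\tau^4N^{1-2\alpha}\ge\ln^9N\qquad\text{and}\qquad\tau^2N\ge k\Lambda^5 .
\]
For each large $N$ there is a stationary Gaussian noise $\eps$, satisfying A.4 with $c_1=1/4$ and $c_2=1$, such that along this sequence of noises a polynomial-time estimator $\hat v_M$ is consistent. The estimator uses $k,\tau,\sigma$ and the spectral measure of $\eps$.
\end{theorem}

\begin{corollary}\label{cor}
Let A.4 hold, $k\to\infty$, $N=\lceil k^\nu\rceil$, $k^2\le p\le k^C$ and $\tau^2=\ln^{-3}N$. Say that low-degree tests fail if $\Adv_D\to0$ for $D=\lfloor\ln^2N\rfloor$, and that polynomial time succeeds if some polynomial-time $\hat v_M$ is consistent. Then the table of Section 1 holds with
\[
\nu_0=\{1-\alpha+c_*(1-2\alpha)/2\}^{-1}.
\]
Its last row refers to the noises of Theorem \ref{th:close}. All entries also hold for fixed $\tau$, except possibly the Gaussian lower bound in the first row.
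\end{corollary}

\begin{remark}
At the threshold of Section 3 one has $\tau^4\Gamma_N\approx k^2/N$. Let $\alpha<1/2$, let $p$ be polynomial in $N$, and let $k=N^\beta$ with $1/2<\beta\le1-\alpha$. Theorem \ref{th:beat} then allows $\tau$ to be polynomially smaller than that threshold. Hence the restriction $k^2\le N$ in Section 3 marks a real change of regime.
\end{remark}

\begin{remark}
The weights \eqref{A} perturb the precision operator of the noise by a multiple of $j^{\alpha-1}$, the Hardy potential of the fractional Laplacian (Herbst 1977). The gain per scale is of order $\eta$. The cost per scale is of order $\eta^2$, provided that $\alpha<1/2$. The dichotomy according to the size of $\tau^4\Gamma_N$ is analogous to the criterion of Harris (1974) for weak disorder; compare Nahum and Jacobsen (2025) on conditioning by noisy measurements. The proofs do not use these analogies.
\end{remark}

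\section{Proofs}

We use the following standard facts. Throughout, $\xi$ denotes a standard Gaussian vector.

\begin{lemma}\label{lem:tools}
(a) (Hanson--Wright; Rudelson and Vershynin 2013.) For symmetric $B$ and $x>0$,
\[
\Pr\{|\xi^TB\xi-\tr B|>C(\|B\|_F\sqrt x+\|B\|x)\}\le2e^{-x}.
\]
(b) (Hypercontractivity; Janson 1997.) A polynomial $\pi$ of degree at most four in Gaussian variables satisfies $\|\pi\|_r\le Cr^2\|\pi\|_1$ for $r\ge2$. Hence $\EE\max_l|\pi_l|^2\le C\ln^4N\max_l\EE|\pi_l|^2$ for any $O(N)$ such polynomials.

(c) (Pisier 1986.) For a $C^1$ map $\Psi$ of polynomial growth with values in a Euclidean space, and $r\ge2$,
\[
\|\Psi(\xi)-\EE\Psi(\xi)\|_r\le C\sqrt r\,\big\|\,\|\nabla\Psi(\xi)\|_F\big\|_r .
\]
(d) (Tropp 2016.) Independent positive semidefinite random matrices $B_j$ of dimension at most $N$ satisfy
\[
\EE\Big\|\sum_jB_j\Big\|\le C\Big(\Big\|\sum_j\EE B_j\Big\|+\ln N\ \EE\max_j\|B_j\|\Big).
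\]
(e) (Griffiths' first inequality; Kelly and Sherman 1968.) Let $s\in\{-1,1\}^N$ have law proportional to $\exp(\sum_{i<j}J_{ij}s_is_j)$ with all $J_{ij}\ge0$. Then every product of its coordinates has nonnegative mean.

(f) For nonzero $B\succeq0$ and $x>0$, $\Pr(\xi^TB\xi\le x\tr B)\le\sqrt{ex}$.
\end{lemma}

For (f), take $\tr B=1$ and apply Markov's inequality to $\exp(-\xi^TB\xi/2x)$, whose mean is $\det(I+B/x)^{-1/2}\le\sqrt x$.

\medskip\noindent
{\bf Proof of Theorem \ref{th:low}.}
\emph{Step 1: a ratio of generating functions.} This step adapts the use of Jensen's inequality by Schramm and Wein (2022) and by Rush, Skerman, Wein and Yang (2023).

Let $\sigma_0=\sigma\sqrt{c_0}$. By A.2, $\sigma z=\sigma_0\omega+z'$, where $\omega\sim N(0,I_N)$ is independent of the Gaussian vector $z'$. For $a\in\RR^N$ and $B\in\RR^{N\times p}$ near zero, put
\[
R(a,B)=\frac{\EE_\PP\exp(\langle a,y\rangle/\sigma_0+\langle B,\mathbf t\rangle)}{\EE_\QQ\exp(\langle a,y\rangle/\sigma_0+\langle B,\mathbf t\rangle)},
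\]
and denote its Taylor coefficients by $R_{\mathbf n}$.

For a polynomial $\pi$ of degree at most $D$, let $\bar\pi=\EE_\QQ[\pi\mid\omega,\mathbf t]$. Under $\QQ$, the vector $y-\sigma_0\omega$ is independent of $(\omega,\mathbf t)$. Thus $\bar\pi$ is a polynomial of degree at most $D$ in the standard Gaussian variables $(\omega,\mathbf t)$. We have
\[
\EE_\PP\pi=\sum_{\mathbf n}R_{\mathbf n}\,\EE\partial^{\mathbf n}\bar\pi .
\]
Indeed, for the exponential functions above this is the definition of $R$, and comparing Taylor coefficients gives it for all monomials. Jensen's inequality and the Hermite expansion give
\[
\Var_\QQ\pi\ge\Var\bar\pi=\sum_{\mathbf n\ne0}(\EE\partial^{\mathbf n}\bar\pi)^2/\mathbf n! .
\]
By Cauchy--Schwarz,
\begin{equation}\label{fock}
\Adv_D\le\|R\|_{(D)}:=\Big(\sum_{1\le|\mathbf n|\le D}\mathbf n!\,R_{\mathbf n}^2\Big)^{1/2}.
\end{equation}
A homogeneous polynomial $\sum U_{i_1\dots i_r}x_{i_1}\cdots x_{i_r}$ of degree $r\le D$ has seminorm at most $\sqrt{r!}\,\|U\|_F\le D^{r/2}\|U\|_F$, because symmetrization does not increase $\|U\|_F$.

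\emph{Step 2: computing the ratio.} Put $b=Bv$. Integrating over the design gives
\begin{equation}\label{R}
R(a,B)=\EE_v\frac{\EE_\eps\exp\big(\frac\theta2\sum_ia_i^2\eps_i^2+\sqrt\theta\sum_ia_ib_i\eps_i\big)}{\EE_\eps\exp\big(\frac\theta2\sum_ia_i^2\eps_i^2\big)} .
\end{equation}
The vector $\sqrt\theta\,a\circ\eps$ is Gaussian with covariance $K=\theta\diag(a)\Sigma\diag(a)$. Therefore
\begin{equation}\label{RG}
R(a,B)=\EE_v\exp\Big(\frac12\sum_{r\ge1}b^TK^rb\Big),
\end{equation}
where
\[
b^TK^rb=\theta^r\sum_{i_0,\dots,i_r}\Sigma_{i_0i_1}\cdots\Sigma_{i_{r-1}i_r}\;b_{i_0}a_{i_0}a_{i_1}^2\cdots a_{i_{r-1}}^2a_{i_r}b_{i_r}.
\]
This polynomial in $(a,b)$ has degree $2r+2$. Its coefficient tensor has squared norm at most $N(\theta^2\Gamma_N)^r$, as one sees by summing over $i_r,i_{r-1},\dots,i_0$ in turn.

\emph{Step 3: averaging over $v$.} Let $v'$ be an independent copy of $v$. The two supports share at least $j$ points with probability at most $(k^2/p)^j/j!\le1/j!$. Hence, for $1\le r\le D$,
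\begin{equation}\label{prior}
\|\EE v^{\otimes r}\|_F^2=\EE\langle v,v'\rangle^r\le k^{-r}\sum_{j\ge1}\frac{j^r}{j!}\le e\Big(\frac rk\Big)^r\le4\Big(\frac Dk\Big)^r .
\end{equation}
Here we used Dobi\'nski's formula and the bound $r^r$ on the Bell numbers.

Expand the exponential in \eqref{RG}. After averaging over $v$, a product $\prod_{l\le m}b^TK^{r_l}b$ is a homogeneous polynomial in $(a,B)$. It is represented by the tensor product of the $m$ tensors of Step 2 with $\EE v^{\otimes2m}$. Terms of degree above $D$ do not contribute, so
\[
\|R\|_{(D)}\le2\sum_{m\ge1}\frac1{2^mm!}\Big(\frac Dk\Big)^m\Big(D\sqrt N\sum_{r\ge1}(D\theta\sqrt{\Gamma_N})^r\Big)^m
\le2\sum_{m\ge1}\frac1{m!}\Big(\frac{D^3\theta\sqrt{N\Gamma_N}}k\Big)^m .
\]
This is the stated bound. If $k^2\le N$, then $D\theta\sqrt{\Gamma_N}\le D^3\theta\sqrt{N\Gamma_N}/k$, which gives the last assertion. $\Box$

\medskip\noindent
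{\bf Proof of Lemma \ref{lem:M}.}
Write $\mathbf t=uv^T+W$. The rows of $W$ are i.i.d.\ $N(0,I-vv^T)$ and independent of $(u,y)$. Then
\begin{equation}\label{decomp}
T=\Delta vv^T+v\chi^T+\chi v^T+Z,\qquad\chi=W^TMu,\quad Z=W^TMW-(\tr M)(I-vv^T).
\end{equation}
Condition on $(u,y)$. Gaussian tails, polarization and Lemma \ref{lem:tools}(a) give, with high probability,
\[
|\chi|_\infty\le C\sqrt\Lambda\,|Mu|,\qquad\max_{l,l'}|Z_{ll'}|\le C\Lambda\|M\|_F .
\]
Thus $\varrho=\max(\sqrt k|\chi|_\infty,\ k\max|Z_{ll'}|)/\Delta$ tends to zero in probability, uniformly in $v$.

Let $\mu=|v|_\infty\ge k^{-1/2}$. Since $|T_{ll}/\Delta-v_l^2|\le3\varrho\mu^2$ for all $l$, the selected index $l$ satisfies $v_l^2\ge(1-6\varrho)\mu^2$. The selected column is
\[
(\Delta v_l+\chi_l)v+(v_l\chi+Z_{\cdot l}).
\]
For small $\varrho$, the coefficient of $v$ is at least $\Delta\mu/2$ in absolute value. The second vector has maximum norm at most $2\varrho\Delta\mu/\sqrt k$. The column is therefore proportional to $v+x$ with $|x|_\infty\le4\varrho/\sqrt k$.

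If thresholding discards a coordinate in the support of $v$, it keeps one outside the support. The discarded entry of $v$ is then at most $2|x|_\infty$ in absolute value. The thresholded vector is consequently within $C\varrho$ of $v$, which proves consistency.

If $M\succeq0$ and $\tr M=1$, then $\|M\|_F\le1$, $|Mu|^2\le u^TMu$ and $\Delta=u^TMu-1$. This gives the second statement. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:up}.}
(i) Put $F=\|\Sigma\|_F$. We have $F^2\le N\Gamma_N\le4F^2$, because
\[
N\Gamma_N\le\tfrac12\Var\sum_{i\le2N}G_i^2\le2\Var\sum_{i\le N}G_i^2=4F^2 .
\]
Let $q=\eps^T\Sigma\eps+|\eps|^2$. By Lemma \ref{lem:tools}(f), with high probability,
\begin{equation}\label{q}
q\ge cF^2/\Lambda,\qquad|\eps|^2\ge N/\Lambda .
\end{equation}
Also $|\eps|_\infty+|z|_\infty+|u|_\infty\le C\sqrt{\ln N}$, and so $|y|_\infty\le C\ln N$, with high probability.

Write
\begin{equation}\label{r}
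y_iu_i=\tau\eps_i+r_i,\qquad r_i=\tau\eps_i(u_i^2-1)+\sigma z_iu_i .
\end{equation}
Given $(\eps,z)$, the $r_i$ are independent and centered, and $y_i^2(u_i^2-1)$ has mean $2\tau^2\eps_i^2$. Separating the diagonal of $\Sigma$ gives
\[
\Delta=\tau^2q+2\tau\eps^T(\Sigma-I)r+r^T(\Sigma-I)r+O_P(\sqrt N).
\]
The third term has second moment at most $CF^2$. Since $|(\Sigma-I)\eps|^2\le2Fq$, the second term is $O_P(\tau\sqrt{\Lambda Fq})$. Furthermore $\EE\|M\|_F^2\le CF^2$, $\EE|\Sigma r|^2\le CF^2$ and
\[
|Mu|^2\le2|y|_\infty^2(\tau^2Fq+|\Sigma r|^2).
\]
Put $L=\tau^2q/F$. By \eqref{q}, $L\ge ck\Lambda^4$ with high probability. We obtain
\begin{equation}\label{orders}
\Delta=FL(1+o_P(1)),\qquad\|M\|_F/\Delta=O_P(1/L),\qquad|Mu|^2/\Delta^2=O_P(\Lambda^2/L).
\end{equation}
Lemma \ref{lem:M} applies.

(ii) Now $\Delta=2\tau^2|\eps|^2+O_P(\sqrt N)$, so $\Delta\ge\tau^2N/\Lambda$ with high probability. Also $\|M\|_F+|Mu|=O_P(\sqrt N)$ and $\|M\|=O_P(\Lambda^2)$. Apply Lemma \ref{lem:tools}(a) on a $1/4$-net of the unit sphere of each support of size $k$. These nets have at most $(9p)^k$ points in total. By \eqref{decomp}, uniformly over $k$-sparse unit vectors,
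\[
x^TTx=\Delta\langle x,v\rangle^2+O_P(\sqrt{Nk\Lambda}+k\Lambda^3).
\]
The remainder is $o_P(\Delta)$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:low2}.}
Let $\mathcal A$ be the $\sigma$-field generated by $|\eps_1|,\dots,|\eps_N|$. Apply Step 1 of the proof of Theorem \ref{th:low} conditionally on $\mathcal A$. The quadratic factors in \eqref{R} cancel, and the ratio becomes
\[
R^{\mathcal A}=\sum_{m\ge0}\frac{\theta^{m/2}}{m!}\,\EE_v\,\EE\Big[\Big(\sum_ia_ib_i\eps_i\Big)^m\,\Big|\,\mathcal A\Big].
\]
Since $\EE\Var_\QQ(\pi\mid\mathcal A)\le\Var_\QQ\pi$, Cauchy--Schwarz gives $\Adv_D^2\le\EE\|R^{\mathcal A}\|_{(D)}^2$. Suppose that
\begin{equation}\label{Om}
\EE\big\|\EE[\eps^{\otimes m}\mid\mathcal A]\big\|_F^2\le\Omega^m,\qquad1\le m\le D .
\end{equation}
The $m$th term of $R^{\mathcal A}$ has degree $2m$. By \eqref{prior} and Minkowski's inequality,
\begin{equation}\label{adv2}
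\Adv_D\le2\sum_{m\ge1}\frac1{m!}\Big(\frac{D^3\theta\Omega}k\Big)^{m/2}.
\end{equation}
It remains to find $\Omega$. By symmetry, only even $m$ need be considered.

(i) Here $\mathcal A$ is trivial, and the left side of \eqref{Om} is $\EE\langle\eps,\tilde\eps\rangle^m$, where $\tilde\eps$ is an independent copy. Write $G=U+\sqrt{c_0}\,\xi$, with $U$ independent of $\xi$ and of covariance $\Sigma_0=\Sigma-c_0I$. The function $\psi(x)=\EE\sign(x+\sqrt{c_0}\,\xi_1)$ is smooth and odd, with bounded derivative.

Put $\Psi=\sum_i\psi(U_i)\psi(\tilde U_i)$. Given $(U,\tilde U)$, the difference $\langle\eps,\tilde\eps\rangle-\Psi$ is a sum of bounded independent centered variables. Its $L^m$ norm is at most $C\sqrt{mN}$.

Apply Lemma \ref{lem:tools}(c) to $\Psi$ in the standard Gaussian coordinates of $U$. Apply it again to the resulting gradient in the coordinates of $\tilde U$. Both conditional means vanish because $\psi$ is odd. The mixed derivative is $\Sigma_0^{1/2}\diag(d)\Sigma_0^{1/2}$ with $d_i=\psi'(U_i)\psi'(\tilde U_i)$, and its squared Frobenius norm is
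\[
\sum_{i,j}d_id_j(\Sigma_0)_{ij}^2\le CN\Gamma_N .
\]
Thus \eqref{Om} holds with $\Omega=CD\sqrt{N\Gamma_N}$, and \eqref{adv2} gives the lower bound.

The proof of Theorem \ref{th:up} applies to binary noise once \eqref{q} is checked. If $\alpha\ge1/2$, this follows from $q\ge|\eps|^2=N$ and $\Gamma_N\le C\ln N$. If $\alpha<1/2$, write $\eps=\sqrt{2/\pi}\,G+w$. The covariances of $w$ are $\frac2\pi(\arcsin\Sigma_{ij}-\Sigma_{ij})$, so
\[
\EE w^T\Sigma w\le\sum_{i,j}\Sigma_{ij}^4\le CN^{-c}F^2 .
\]
Since $G^T\Sigma G\ge F^2/\Lambda$ with high probability, \eqref{q} follows from the triangle inequality.

(ii) We first show that $\Sigma^{-1}$ has nonpositive off-diagonal entries. The binomial series gives
\[
(1-\cos\lambda)^{(1-\alpha)/2}=1-\sum_{r\ge1}p_r\cos^r\lambda,\qquad p_r\ge0,\quad\sum_rp_r=1 .
\]
The last series is the characteristic function of a symmetric law on $\mathbb Z$. The spectral density is integrable, so the corresponding random walk is transient and $\gamma$ is a positive multiple of its Green function. The restriction of this function to $\{1,\dots,N\}$ equals $(I-\Pi)^{-1}$, where $\Pi$ is the substochastic transition matrix between successive visits to that set. This proves the claim.

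Given $\mathcal A$, the signs of the $\eps_i$ therefore form an Ising model with couplings $-(\Sigma^{-1})_{ij}|\eps_i\eps_j|\ge0$. This observation is familiar for free fields (Lupu and Werner 2016). By Lemma \ref{lem:tools}(e), the conditional mean of any product of signs lies in $[0,1]$, and so dominates its own square. Consequently,
\[
\EE\big\|\EE[\eps^{\otimes m}\mid\mathcal A]\big\|_F^2\le\EE\Big(\sum_i\eps_i|\eps_i|\Big)^m .
\]
Lemma \ref{lem:tools}(c) gives
\[
\Big\|\sum_i\eps_i|\eps_i|\Big\|_m\le C\sqrt m\,\Big\|\sum_{i,j}\Sigma_{ij}|\eps_i\eps_j|\Big\|_{m/2}^{1/2}\le CmN^{1-\alpha/2}.
\]
Take $\Omega=CDN^{1-\alpha/2}$ in \eqref{adv2}. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:A}.}
In this proof the constants depend only on $\alpha,c_1,c_2$. Write $\eps=\Sigma^{1/2}\xi$. Let $V_b$ be diagonal, with entries $\eta(\ell j)^{\alpha-1}$ on $I_{b+j}$ for $1\le j\le J$ and zero elsewhere. Put
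\[
x_b=\ell^{\alpha/2-1}\mathbf 1_{I_b},\qquad e_b=\Sigma^{1/2}x_b,\qquad B_b=\Sigma^{1/2}V_b\Sigma^{1/2}.
\]
Then $X_b=e_b^T\xi$ with $|e_b|\le C$, and $A_b=\exp\{(\xi^TB_b\xi-\tr B_b)/2\}$.

\emph{Step 1: the cost of the weights.} Number the positions following $I_b$ by $m=1,2,\dots$. The entry of $V_b$ at position $m$ is at most $\eta m^{\alpha-1}$. Splitting the sum at $m/2$ and $2m$ gives
\[
\sum_{m'\ge1}(1+|m-m'|)^{-\alpha}(m')^{\alpha-1}(m')^{-\alpha/2}\le Cm^{-\alpha/2}.
\]
The matrix $\Sigma V_b$, restricted to the support of $V_b$, has nonnegative entries. The last inequality shows that its spectral radius is at most $C\eta$. Hence $\|B_b\|\le C\eta$.

Since $2\alpha<1$,
\begin{equation}\label{blocks}
\sum_{i\in I_b,\ i'\in I_{b'}}\Sigma_{ii'}^2\le C\ell^{2-2\alpha}(1+|b-b'|)^{-2\alpha}.
\end{equation}
It follows that
\[
\|B_b\|_F^2\le C\eta^2\sum_{1\le j'\le j\le J}(jj')^{\alpha-1}(1+j-j')^{-2\alpha}\le C\eta^2\sum_{j\le J}j^{-1}\le C\eta^2\ln(eJ).
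\]
Take $\eta$ so small that $\|B_b\|\le1/16$. Then
\[
\ln\EE A_b^8=-\tfrac12\ln\det(I-8B_b)-4\tr B_b\le32\|B_b\|_F^2 ,
\]
so $\|A_b\|_8\le CJ^{C_1\eta^2}$ for a constant $C_1$. Put $\kappa=2^{-\alpha}c_1\eta/3$, and decrease $\eta$ until $C_1\eta^2\le\kappa\le1/4$. This proves the moment bound.

\emph{Step 2: the gain.} Let $S=\sum_{b\le n}A_bX_b$. It is odd in $\xi$, hence centered. Let $S_1$ be its projection on the first Wiener chaos. Under the measure tilted by $A_b$, the vector $\xi$ has covariance $(I-B_b)^{-1}$. Therefore $\EE[A_bX_b\xi]=(\EE A_b)(I-B_b)^{-1}e_b$, and
\[
S_1=\sum_{b\le n}(\EE A_b)\,\eps^T\sum_{r\ge0}(V_b\Sigma)^rx_b .
\]
Here $\EE A_b\ge1$ by Jensen's inequality, and all matrices and vectors multiplying $\eps$ have nonnegative entries.

Expand $\mathbf 1^T(V_b\Sigma)^rx_b$ as a sum over paths starting in $I_b$. Retain only the paths that visit blocks $I_{b+j_1},\dots,I_{b+j_r}$ with $j_1<\dots<j_r$. A step from an earlier block into $I_{b+j}$ contributes, in total, at least
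\[
\ell\cdot\eta(\ell j)^{\alpha-1}\cdot c_1(2j\ell)^{-\alpha}=3\kappa/j .
\]
Thus
\[
\mathbf 1^T\sum_{r\ge0}(V_b\Sigma)^rx_b\ge\ell^{\alpha/2}\prod_{j\le J}(1+3\kappa/j)\ge\ell^{\alpha/2}J^{3\kappa}.
\]
Every entry of $\Sigma$ is at least $c_1N^{-\alpha}$, and $n\ell\asymp N$. So the Gaussian variable $S_1$ satisfies
\begin{equation}\label{S1}
\Var S_1\ge c\,n^{2-\alpha}J^{6\kappa}.
\end{equation}

\emph{Step 3: the higher chaoses.} We prove a quantitative form of the reduction principle of Taqqu (1975). The chaos expansion gives $\EE(S-S_1)^2\le\frac12\EE\|\nabla^2S\|_F^2$. With $w_b=B_b\xi$, the Hessian of $A_bX_b$ is
\[
H_b=A_b\{X_b(B_b+w_bw_b^T)+e_bw_b^T+w_be_b^T\}.
\]
Put $P_b=B_b+e_be_b^T$. Then $\pm H_b\preceq A_b(1+|X_b|)(P_b+w_bw_b^T)$.

If $\pm H\preceq K$ and $\pm H'\preceq K'$, then $\tr HH'\le\tr KK'$. This follows by adding the nonnegative numbers $\tr(K+H)(K'-H')$ and $\tr(K-H)(K'+H')$. Consequently,
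\[
\tr H_bH_{b'}\le A_bA_{b'}(1+|X_b|)(1+|X_{b'}|)\,U_{bb'},\qquad U_{bb'}=\tr\{(P_b+w_bw_b^T)(P_{b'}+w_{b'}w_{b'}^T)\}.
\]
We have $B_b^2\preceq B_b\preceq P_b$ and $\tr P_bP_{b'}\le\|P_b\|_F\|P_{b'}\|_F\le C\ln(eJ)$. Also
\[
\EE(w_b^Tw_{b'})^2\le(\tr B_bB_{b'})^2+2\tr B_b^2B_{b'}^2 .
\]
Hence $\EE U_{bb'}\le C\ln(eJ)\tr P_bP_{b'}$. Since $U_{bb'}$ is a nonnegative polynomial of degree four, Lemma \ref{lem:tools}(b) gives the same bound for $\|U_{bb'}\|_2$.

Finally, $V_b+x_bx_b^T$ is dominated by $\ell^{\alpha-1}$ times the coordinate projection on $I_b\cup\dots\cup I_{b+J}$. By \eqref{blocks}, $\sum_{b,b'}\tr P_bP_{b'}\le CJ^2n^{2-2\alpha}$. H\"older's inequality with exponents $8,8,8,8,2$ now yields
\[
\EE(S-S_1)^2\le CJ^{2+2\kappa}\ln(eJ)\,n^{2-2\alpha}\le CJ^3n^{2-2\alpha}\le Cn^{2-5\alpha/4}.
\]
Thus $S-S_1=o_P(n^{1-\alpha/2})$. Since $J\to\infty$, \eqref{S1} completes the proof. $\Box$

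\medskip\noindent
{\bf Proof of Theorem \ref{th:beat}.}
The first hypothesis implies
\begin{equation}\label{snr}
\tau^2\ell^{1-\alpha}\ge\tau^4\ell^{1-2\alpha}\ge cn .
\end{equation}
Given $(\eps,z)$, the variables $(y_i-y_{i-1})^2$ with $i$ even are independent, with means
\[
\tau^2(\eps_i^2+\eps_{i-1}^2)+\sigma^2(z_i-z_{i-1})^2 .
\]
By A.2, the differences of $z$ have bounded spectral density. The sum of their squares over the even indices of a block therefore has variance $O(\ell)$. Hence there is a number $q_0$, independent of $b$, such that
\[
\|\hat Q_b-Q_b-q_0\|_2\le C\tau^{-2}\ell^{\alpha-1/2}\le Cn^{-1/2}.
\]
Subtracting $q_0$ multiplies all $\hat A_b$ by the same factor and does not change $M$. We may therefore assume that it has been subtracted. By Lemma \ref{lem:tools}(b) and $\sum_{j\le J}j^{\alpha-1}\le CJ^{1/2}$,
\[
\max_{b\le n}|\hat A_b/A_b-1|=O_P(n^{-1/2}J^{1/2}\ln^2N)=o_P(1).
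\]
By \eqref{r} and \eqref{snr}, $\sum_{i\in I_b}y_iu_i=\tau\ell^{1-\alpha/2}(X_b+X_b')$ with $\|X_b'\|_2\le Cn^{-1/2}$. Using $\|A_b\|_2\le CJ^{1/4}$, we obtain
\[
\frac{\langle a,u\rangle}{\tau\ell^{1-\alpha/2}}=\sum_{b\le n}A_bX_b+O_P(n^{1/2}J^{3/4}\ln^2N).
\]
The remainder is $o_P(n^{5/8})$ because $J\le n^{1/8}$. By Lemma \ref{lem:A}, the sum is at least $n^{1-\alpha/2}J^{2\kappa}\ge n^{3/4}$ in absolute value. Moreover,
\[
|a|^2\le|y|_\infty^2\,\ell\sum_{b\le n}\hat A_b^2=O_P(NJ^{2\kappa}\ln^2N).
\]
Thus $u^TMu\ge\tau^2N^{1-\alpha}J^\kappa$ with high probability. Since $J\asymp N^{\alpha\delta/8}$, Lemma \ref{lem:M} applies with $c_*=\alpha\kappa/16$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:close}.}
Half of the noise variance will be carried by a sparse set of frequencies. We recover part of this component from the $y_i^2$, by a version of the spectral method for phase retrieval (Netrapalli, Jain and Sanghavi 2013).

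\emph{Step 1: the noise.} Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $m=\lceil N^{2\alpha}\ln^2N\rceil$. Let $\lambda_1,\dots,\lambda_{2m}$ be independent and uniform on $[0,1)$; they will be fixed at the end. Let $g_1,\dots,g_{2m}$ be independent complex variables with independent standard Gaussian real and imaginary parts. Let $\eps^0$ be an independent Gaussian sequence with covariance $(1+|j|)^{-\alpha}$, which exists by P\'olya's criterion. Put
\[
\zeta_i^j=(2m)^{-1/2}\re\{g_je(i\lambda_j)\},\qquad\eps=\frac1{\sqrt2}\Big(\eps^0+\sum_{j\le2m}\zeta^j\Big).
\]
Given the frequencies, $\eps$ is stationary Gaussian with
\[
\gamma(r)=\frac12(1+|r|)^{-\alpha}+\frac1{4m}\sum_j\cos(2\pi r\lambda_j).
\]
By Hoeffding's inequality, with high probability the last term is at most $N^{-\alpha}/4$ in absolute value for all $1\le r<N$. Then A.4 holds with the stated constants.

For $w\in\mathbb C^N$, let $\hat w(\lambda)=N^{-1}\sum_iw_ie(-i\lambda)$. If $\lambda$ is uniform modulo one and independent of $w$, then
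\begin{equation}\label{pars}
\EE|\hat w(\lambda)|^2=N^{-2}\EE|w|^2 .
\end{equation}
Let $\Phi_1$ and $\Phi_2$ have columns $(e(i\lambda_j))_{i\le N}$, for $j\le m$ and $j>m$ respectively. Each column has second moment matrix $I_N$, so Lemma \ref{lem:tools}(d) gives $\EE\|\Phi_1\|^2=\EE\|\Phi_2\|^2\le CN\ln N$. Define
\[
H(w)=\big(\hat w(\lambda_j+\lambda_l)\big)_{j\le m<l}=N^{-1}\Phi_1^*\diag(w)\overline{\Phi_2}.
\]

\emph{Step 2: a bound for fixed $w$.} Apply Lemma \ref{lem:tools}(d) to the outer products of the rows of $H(w)$, given $\Phi_2$. This gives
\[
\EE\|H(w)\|^2\le C\frac m{N^2}|w|_\infty^2\,\EE\|\Phi_2\|^2+C\ln N\ \EE\max_{j\le m}\sum_{l>m}|\hat w(\lambda_j+\lambda_l)|^2 .
\]
For the last expectation, apply the same lemma to diagonal matrices, given $\Phi_1$, and use \eqref{pars}. We obtain
\begin{equation}\label{fixedw}
\EE\|H(w)\|^2\le C\ln^2N\Big(\frac mN|w|_\infty^2+\sup_\lambda|\hat w(\lambda)|^2\Big).
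\end{equation}
The bound also holds for every fixed submatrix of $H(w)$.

\emph{Step 3: the observed matrix.} Now take $w_i=(y_i^2-\sigma^2)/\tau^2-1$. Let $g'=(g_j)_{j\le m}$ and $g''=(g_j)_{j>m}$. We claim that
\begin{equation}\label{claim}
\big\|H(w)-g'(g'')^T/(8m)\big\|\to0\quad\text{in probability}.
\end{equation}
In this step, products of vectors in $\RR^N$ are entrywise. Write $y/\tau=x^0+\sum_jx^j$, where $x^j=u\zeta^j/\sqrt2$ and $x^0=u\eps^0/\sqrt2+\sigma z/\tau$. Let $w^{jl}$ be obtained from $w$ by deleting $x^j$ and $x^l$.

The difference $w-w^{jl}$ consists of $2x^jx^l$, a term independent of $\lambda_l$, and a term independent of $\lambda_j$. The entries of the last two terms have second moments at most $C/(m\tau^2)$. The transform of $2x^jx^l$ at $\lambda_j+\lambda_l$ is
\[
\frac1{8m}\Big\{g_jg_l\widehat{u^2}(0)+\bar g_jg_l\widehat{u^2}(2\lambda_j)+g_j\bar g_l\widehat{u^2}(2\lambda_l)+\bar g_j\bar g_l\widehat{u^2}(2\lambda_j+2\lambda_l)\Big\}.
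\]
Let $H'$ have entries $\widehat{w^{jl}}(\lambda_j+\lambda_l)$. By \eqref{pars},
\[
\EE\big\|H(w)-H'-g'(g'')^T/(8m)\big\|_F^2\le Cm/(N\tau^2)\to0 .
\]

To bound $H'$, let $\mathcal S$ be a uniformly chosen subset of $\{1,\dots,2m\}$, and put
\[
w^{\mathcal S}=\Big(x^0+2\sum_{j\notin\mathcal S}x^j\Big)^2-2\sum_{j\notin\mathcal S}(x^j)^2-\frac{\sigma^2}{\tau^2}-1 .
\]
Its average over the sets containing $j$ and $l$ is $w^{jl}$. Hence $H'=4\EE_{\mathcal S}H^{\mathcal S}$, where $H^{\mathcal S}$ is $H(w^{\mathcal S})$ with the rows and columns outside $\mathcal S$ set to zero. For fixed $\mathcal S$, the vector $w^{\mathcal S}$ is independent of $(\lambda_j)_{j\in\mathcal S}$, so \eqref{fixedw} applies conditionally.

Given $\mathcal S$ and the frequencies, $w^{\mathcal S}$ is a stationary sequence of Gaussian polynomials of degree four. Its mean is $(m-|\mathcal S|)/(2m)$ and its variance is at most $C\tau^{-4}$. Since $u$ and $z$ are white, Wick's formula bounds its covariance at lag $r\ne0$, in absolute value, by
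\[
C\Big\{(1+|r|)^{-2\alpha}+\Big(\frac1m\sum_{j\notin\mathcal S}\cos2\pi r\lambda_j\Big)^2+\frac1m\Big\}.
\]
The middle term and the squared mean both have expectation at most $C/m$. Hence the conditional second moment of $\widehat{w^{\mathcal S}}(\lambda)$ is bounded, uniformly in $\lambda$, by a variable with expectation at most $C\{N^{-2\alpha}+(N\tau^4)^{-1}\}$.

By Bernstein's inequality for trigonometric polynomials, the supremum over $\lambda$ is at most twice the maximum over a grid of $O(N)$ points. Lemma \ref{lem:tools}(b) and \eqref{fixedw} now give
\[
\EE\|H'\|^2\le C\ln^6N\Big(\frac m{N\tau^4}+N^{-2\alpha}\Big)\to0 .
\]
This proves \eqref{claim}.

\emph{Step 4: the estimator.} The rank-one matrix in \eqref{claim} has norm tending to $1/4$. A leading unit left singular vector $\hat g$ of $H(w)$ therefore satisfies $|\hat g^*g'|/|g'|\to1$ in probability. Put
\[
a=y\circ(\Phi_1\hat g),\qquad M=\re(aa^*)/|a|^2 .
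\]
Then $M\succeq0$, $\tr M=1$, and $M$ is computable in polynomial time.

Separating the contribution of $\zeta^j$ and using \eqref{pars} gives
\[
\EE\big|\widehat{y\circ u}(\lambda_j)-\tau g_j/(4\sqrt m)\big|^2\le C/N .
\]
Thus $N^{-1}\Phi_1^*(y\circ u)$ is within $O_P(\sqrt{m/N})=o_P(\tau)$ of $\tau g'/(4\sqrt m)$. Since $|g'|^2/m\to2$ in probability, $|a^*u|\ge\tau N/4$ with high probability. Also $|a|^2\le|y|_\infty^2\|\Phi_1\|^2=O_P(N\ln^3N)$. Hence, with high probability,
\[
u^TMu=|a^*u|^2/|a|^2\ge\tau^2N/\ln^{7/2}N .
\]
The probability of this event given the frequencies does not depend on $v$. We can therefore fix frequencies for which A.4 holds and this conditional probability tends to one. Lemma \ref{lem:M} completes the proof. $\Box$

\medskip\noindent
{\bf Proof of Corollary \ref{cor}.}
If $\alpha\ge1/2$, then $D\theta\sqrt{\Gamma_N}=O(\ln^{-1/2}N)$, so Theorem \ref{th:low} applies. Together with Theorems \ref{th:up} and \ref{th:low2}(i), it gives the first two rows. The remaining rows follow from Theorem \ref{th:beat} with $\delta=(1-2\alpha)/2$, Theorem \ref{th:low2}(ii) and Theorem \ref{th:close}. Only Theorem \ref{th:low} required $\tau$ to be small. $\Box$

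\end{document}
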